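\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\var}{\textit{var}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\mon}[1]{\textup{#1-AC}_{m}}
\newcommand{\pos}[1]{\textup{#1-AC}_{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Open Question}

\title{Completing the Succinctness Map for Arithmetic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arithmetic circuits (AC) over $0/1$-variables are a standard representation of non-negative functions in probabilistic reasoning. De Colnet and Mengel considered sixteen classes of AC, obtained by requiring decomposability or weak decomposability, optionally adding smoothness and determinism, and allowing or forbidding negative constants. They determined the relative succinctness of the eight monotone classes and left two open questions about the others. We determine it for all sixteen classes, with no complexity assumption, and answer both questions. The classes collapse to six, which are ordered as a $2\times 3$ grid. Whenever a monotone or deterministic class fails to simulate another class, some functions on $n$ variables need size $2^{\Omega(n)}$ in the first and have size $O(n)$ in the second. The remaining separation says that negative constants do not let decomposable AC simulate deterministic weakly decomposable AC. Here our bound is superpolynomial but not exponential, namely $n^{\Omega(\sqrt{\log n}/(\log\log n)^{1/4})}$, and it is derived from a recent theorem of Zhu and Ren on general circuits.
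\end{abstract}

\section{Introduction}

Many tractable probabilistic models are arithmetic circuits (AC) subject to structural restrictions. Decomposability and smoothness make marginals easy to compute, and determinism does the same for maximization. Weak decomposability relaxes decomposability by letting the factors of a product share variables of a single polarity. One may also choose between \emph{monotone} AC, which have no negative constants, and \emph{positive} AC, which only need a non-negative output. Each choice affects the size of representations, and a succinctness map in the sense of Darwiche and Marquis~\cite{DM02} records how.

These choices give sixteen classes. The main theorem of de Colnet and Mengel~\cite{dCM21} is the map of the eight monotone ones. They obtained part of the map for the positive classes and asked two questions. Is the positive map the same as the monotone one? And for which restrictions are positive AC strictly more succinct than monotone AC?

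Part of the second question has since been answered. Loconte et al.~\cite{Loconte24} used unique disjointness~\cite{deWolf03} on expander graphs to show that negative constants help structured decomposable circuits. Cavalar et al.~\cite{Cavalar25} proved a monotone lower bound of $2^{\Omega(n)}$ for the corresponding polynomial, which gives the separation for decomposable circuits without structure, as observed by Gon\c{c}alves and Zuidberg Dos Martires~\cite{GZ26}. This does not yet cover weakly decomposable circuits, which may exploit the identity $x^2=x$ and so need not compute that polynomial.

The first question needs superpolynomial lower bounds for syntactically multilinear circuits, for which only a nearly quadratic bound was known when it was asked~\cite{AKV20}. In November 2026, Anthropic and OpenAI proved superpolynomial lower bounds for general arithmetic circuits and separated VP from VNP; see the account by Raz~\cite{Raz26}. Building on OpenAI's method, Zhu and Ren~\cite{ZR26} proved such a bound for every polynomial with the monomials of the Nisan--Wigderson polynomial.

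In this paper we give the map of all sixteen classes. The position of a class depends on two things: whether its products can profit from shared variables, and whether its sums are deterministic, monotone or unrestricted. Neither kind of freedom can make up for a lack of the other. Hence the positive map is the same as the monotone one, and negative constants give strictly more succinct circuits exactly when determinism is not required. The map also settles comparisons that the two questions do not cover. For instance, decomposable positive AC are incomparable with weakly decomposable monotone AC.

All our lower bounds for monotone or deterministic classes are $2^{\Omega(n)}$ and hold for functions of linear size in the other class, which is optimal up to the constant in the exponent. In particular, the cost of determinism, shown to be $2^{\Omega(\sqrt n)}$ in~\cite{dCM21}, is at least $2^{n-1}/n$. For decomposable positive AC we only get a superpolynomial bound. The algebraic lower bound behind it is due to Zhu and Ren. Our part is a reduction showing that it already applies to deterministic weakly decomposable formulas, even if only their zeros must be reproduced.

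\section{Preliminaries}

\subsection{AC and Their Subclasses}

We use the model of~\cite{dCM21}. An AC $C$ is a directed acyclic graph with one source. Each sink carries a real constant or a literal $x$ or $\overline x$, where $x$ is a $0/1$-variable and $\overline x=1-x$. Every other node has two successors and computes their sum or their product. The source computes the output, and the size $|C|$ is the number of nodes. We write $\var(g)$ for the set of variables occurring below a node $g$. The \emph{support} of a function or circuit is the set of assignments on which it is non-zero. An AC is \emph{positive} if its output is never negative, and \emph{monotone} if none of its constants is negative. Logarithms are in base $2$.

\begin{definition}
An AC is
\begin{itemize}
\item \emph{smooth} (s) if the two successors of each $+$-node have the same variables;
\item \emph{deterministic} (d) if no assignment makes both successors of a $+$-node non-zero;
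\item \emph{decomposable} (D) if the two successors of each $\times$-node share no variable;
\item \emph{weakly decomposable} (wD) if every variable shared by the successors of a $\times$-node $g$ occurs below $g$ with one polarity only.
\end{itemize}
\end{definition}

A class is named by its restrictions, with index $m$ for monotone or $p$ for positive. Thus $\mon{dwD}$ consists of the deterministic weakly decomposable monotone AC. The \emph{sixteen classes} are those with exactly one of D and wD, any subset of $\{\textup{s},\textup{d}\}$, and either index.

\subsection{Succinctness}

The $\calC$-size of a function is the least size of a circuit in $\calC$ computing it. By expanding $f=\overline x f_0+xf_1$ recursively, every non-negative function on $n$ variables has size $O(2^n)$ in all sixteen classes.

\begin{definition}
We write $\calC_1\le\calC_2$ if every $C\in\calC_2$ has an equivalent circuit in $\calC_1$ of size polynomial in $|C|$. We write $\calC_1<\calC_2$ if moreover $\calC_2\nleq\calC_1$, and $\calC_1\simeq\calC_2$ if both directions hold.
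\end{definition}

\subsection{Term Trees}

A \emph{term tree} of a node $g$ is obtained by unfolding the circuit below $g$ into a tree and keeping both successors of each $\times$-node and one successor of each $+$-node. Its \emph{term} is the product of its leaves. By distributivity, $g$ computes the sum of the terms of its term trees. The term trees of a circuit are those of its source. The next two lemmas are standard (see~\cite{Darwiche03,dCM21}), and their proofs are recalled in the appendix.

\begin{lemma}\label{lem:terms}
Let $C$ be a weakly decomposable AC.
\begin{enumerate}
\item[(i)] No term tree contains both $x$ and $\overline x$.
\item[(ii)] If $C$ is smooth, every term tree of $C$ mentions all variables of $C$.
\item[(iii)] If $C$ is smooth and decomposable and its literals are read as independent indeterminates, then $C$ computes the polynomial $\sum_a C(a)\,m_a$, where $m_a$ is the product of the literals that the assignment $a$ makes true.
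\end{enumerate}
\end{lemma}

By (iii), replacing both literals of a variable by $1$ in a smooth decomposable AC sums that variable out. This preserves smoothness, decomposability and monotonicity.

\begin{lemma}\label{lem:easy}
\leavevmode
\begin{enumerate}
\item[(i)] Replacing each constant of a deterministic positive AC by its absolute value gives an equivalent deterministic monotone AC.
\item[(ii)] A decomposable AC $C$ whose variables lie in a set $X$ has an equivalent smooth decomposable AC of size $O(|X||C|)$ mentioning all of $X$. The translation preserves determinism and monotonicity.
\end{enumerate}
\end{lemma}

\section{Succinctness Map for Monotone and Positive AC}

We give each of the sixteen classes two coordinates:
\[
\alpha(\calC)=\begin{cases}1&\text{if $\calC$ has wD but not s,}\\0&\text{otherwise,}\end{cases}
\qquad
\beta(\calC)=\begin{cases}0&\text{if $\calC$ has d,}\\1&\text{if $\calC$ has index $m$ and no d,}\\2&\text{if $\calC$ has index $p$ and no d.}\end{cases}
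\]

\begin{theorem}\label{thm:map}
Let $\calC_1$ and $\calC_2$ be two of the sixteen classes. Then
\[
\calC_1\le\calC_2\quad\text{if and only if}\quad\alpha(\calC_1)\ge\alpha(\calC_2)\ \text{ and }\ \beta(\calC_1)\ge\beta(\calC_2).
\]
If the condition fails, then for infinitely many $n$ there is a function on $n$ variables whose $\calC_2$-size is $O(n)$ and whose $\calC_1$-size is at least
\begin{enumerate}
\item[(a)] $2^{n-1}/n$, if $\beta(\calC_1)=0<\beta(\calC_2)$;
\item[(b)] $2^{\Omega(n)}$, if $\beta(\calC_1)\le 1$;
\item[(c)] $n^{\Omega(\sqrt{\log n}/(\log\log n)^{1/4})}$, if $\beta(\calC_1)=2$.
\end{enumerate}
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={draw,rounded corners,align=center,inner sep=5pt,font=\small}]
\node (wp) at (0,2.1) {$\pos{wD}$};
\node (wm) at (3.6,2.1) {$\mon{wD}$};
\node (wd) at (8.2,2.1) {$\mon{dwD}$, $\pos{dwD}$};
\node (p) at (0,0) {$\pos{D}$\\$\pos{sD}$\\$\pos{swD}$};
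\node (m) at (3.6,0) {$\mon{D}$\\$\mon{sD}$\\$\mon{swD}$};
\node (d) at (8.2,0) {$\mon{dD}$, $\pos{dD}$\\$\mon{sdD}$, $\pos{sdD}$\\$\mon{sdwD}$, $\pos{sdwD}$};
\foreach \a/\b in {wp/wm,wm/wd,p/m,m/d,wp/p,wm/m,wd/d}
  \draw[-stealth] (\a) -- (\b);
\end{tikzpicture}
\caption{The complete map. Classes in one box are equally succinct, and an arrow points to a strictly less succinct box. Boxes not joined by a directed path are incomparable. The rows are $\alpha=1,0$ and the columns are $\beta=2,1,0$.}\label{fig:map}
\end{figure}

Figure~\ref{fig:map} shows the result. Its restriction to the monotone classes is Theorem~1 of~\cite{dCM21}. Its restriction to the positive classes is the same order, which answers Open Question~1 of that paper. The arrows from the first column to the second show that the answer to Open Question~2 is ``for all of D, sD, swD and wD''.

\subsection{Eliminating Shared Variables}

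The following lemma serves both for the simulations and for one of the lower bounds. It merges the translation of Peharz et al.~\cite{Peharz15} for smooth circuits with an arithmetic form of~\cite[Proposition~3]{dCM21}.

\begin{lemma}\label{lem:unshare}
Let $C$ be a weakly decomposable AC on $n$ variables in which every term tree of the source mentions all variables. Then $C$ has an equivalent smooth decomposable AC of size $O(n|C|)$. The translation preserves determinism and monotonicity.
\end{lemma}
\begin{proof}
Let $B(g)$ be the set of variables that occur below $g$ with both polarities. We claim that every term tree of $g$ mentions every $x\in B(g)$. Take a term tree of $C$ through $g$ and delete the subtree at one copy of $g$. Any term tree of $g$ may be inserted in its place. Some of these contain $x$ and some contain $\overline x$, so by Lemma~\ref{lem:terms}(i) the remaining part does not mention $x$. The claim now follows from the hypothesis.

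Let $g^\circ$ be the function on $B(g)$ obtained from $g$ by making true all literals below $g$ whose variable is not in $B(g)$. We compute each $g^\circ$ by a node with variable set $B(g)$. A literal becomes $1$ and a constant is unchanged. If $g=l\times r$, weak decomposability implies that $B(g)$ is the disjoint union of $B(l)$ and $B(r)$ and contains no shared variable, so $g^\circ=l^\circ\times r^\circ$.

Now let $g=l+r$ and $c\in\{l,r\}$. By the claim, each $x\in B(g)\setminus B(c)$ occurs in all term trees of $c$, always as the same literal $\ell_{c,x}$. Hence
\[
g^\circ=\sum_{c\in\{l,r\}}\ c^\circ\prod_{x\in B(g)\setminus B(c)}\ell_{c,x}.
\]
This expression is smooth and decomposable and needs $O(n)$ new nodes. Its summands are the restrictions of $l$ and $r$ under one partial assignment, so their supports are disjoint if those of $l$ and $r$ are.

Finally, let $g$ be the source. Each variable outside $B(g)$ occurs in all term trees as the same literal. Multiplying $g^\circ$ by these literals gives the function of $C$.
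\end{proof}

\subsection{Proof of Theorem~\ref{thm:map}}

The separations rest on four propositions, proved in Sections~\ref{sec:mon} and~\ref{sec:pos}. Each asserts the existence of a function on $n$ variables for infinitely many $n$.

\begin{proposition}\label{prop:det}
Some function of $\mon{sD}$-size $O(n)$ needs deterministic AC of size at least $2^{n-1}/n$.
\end{proposition}

\begin{proposition}\label{prop:mon}
Some function of $\pos{sD}$-size $O(n)$ is such that every circuit in $\mon{wD}$ with the same support has size $2^{\Omega(n)}$.
\end{proposition}

\begin{proposition}\label{prop:dec}
Some function of $\mon{dwD}$-size $O(n)$ has $\mon{D}$-size $2^{\Omega(n)}$.
\end{proposition}

\begin{proposition}\label{prop:pos}
Some function of $\mon{dwD}$-size $O(n)$ is such that every decomposable AC with the same support has size $n^{\Omega(\sqrt{\log n}/(\log\log n)^{1/4})}$, whatever its real constants.
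\end{proposition}

Proposition~\ref{prop:dec} is known from~\cite{BCMS14,dCM21}. We include its proof since it takes only a few lines here.

\begin{proof}[Proof (of Theorem~\ref{thm:map})]
Assume both inequalities hold and let $C\in\calC_2$. If $\beta(\calC_2)=0$, make $C$ monotone by Lemma~\ref{lem:easy}(i). If $\alpha(\calC_2)=0$, then $C$ is decomposable or smooth, and we make it both, using Lemma~\ref{lem:easy}(ii) or Lemmas~\ref{lem:terms}(ii) and~\ref{lem:unshare}. The size grows by a factor $O(n)$, where $n\le|C|$ is the number of variables. The resulting circuit belongs to every class whose coordinates are at least those of $\calC_2$, so $\calC_1\le\calC_2$.

If one of the inequalities fails, at least one of the following cases applies.
\begin{itemize}
\item $\beta(\calC_1)=0<\beta(\calC_2)$. Then $\mon{sD}\subseteq\calC_2$ and we use Proposition~\ref{prop:det}.
\item $\beta(\calC_1)=1<\beta(\calC_2)$. Then $\pos{sD}\subseteq\calC_2$ and $\calC_1\subseteq\mon{wD}$, and we use Proposition~\ref{prop:mon}.
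\item $\alpha(\calC_1)=0<\alpha(\calC_2)$. Then $\mon{dwD}\subseteq\calC_2$. By the first paragraph, circuits in $\calC_1$ translate into $\pos{D}$ at the cost of a factor $O(n)$, and into $\mon{D}$ if $\beta(\calC_1)\le1$. We use Proposition~\ref{prop:pos} or Proposition~\ref{prop:dec}, respectively. Both bounds absorb the factor $O(n)$.\qedhere
\end{itemize}
\end{proof}

\section{Lower Bounds for Deterministic and Monotone AC}\label{sec:mon}

\subsection{Deterministic AC}

The separations in~\cite{dCM21} look only at supports. For determinism, the values give a much better bound. We use a linear function of the kind that separates additive from multiplicative edge-valued decision diagrams~\cite{FMNS14}. The argument needs no form of decomposability.

\begin{proof}[Proof (of Proposition~\ref{prop:det})]
Let $f_n=1+\sum_{i=1}^n2^{i-1}x_i$. Starting from $u_0=f_0=1$, the recurrences
\[
u_i=(x_i+\overline{x_i})\,u_{i-1},\qquad f_i=(x_i+\overline{x_i})\,f_{i-1}+2^{i-1}x_iu_{i-1}
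\]
give a circuit in $\mon{sD}$ of size $O(n)$.

Let $C$ be a deterministic AC for $f_n$, and let $\Gamma$ be the multiplicative group generated by its non-zero constants. On any assignment, a $+$-node outputs the value of one of its successors. By induction, every node takes its values in $\Gamma\cup\{0\}$. So $\Gamma$ contains $1,2,\dots,2^n$. The primes are multiplicatively independent, so the rank of $\Gamma$ is at least the number of primes up to $2^n$, which is at least $2^{n-1}/n$ by Chebyshev's estimate. This rank is at most the number of generators, hence at most $|C|$.
\end{proof}

\subsection{Rectangles on Expander Graphs}

For some $c>0$ there are infinitely many $3$-regular graphs $G=(V,E)$ in which at least $c|U|$ edges leave each set $U$ of at most $|V|/2$ vertices (see~\cite[Theorem~3]{dCM21}). Fix such a graph for the rest of this section. We take a variable $x_v$ for each vertex and identify assignments with subsets of $V$. Let $e(x)=\sum_{uv\in E}x_ux_v$ be the number of edges spanned by $x$.

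A \emph{rectangle} for $U\subseteq V$ is a family $\{P\cup Q: P\in\mathcal P,\ Q\in\mathcal Q\}$, where $\mathcal P$ consists of subsets of $U$ and $\mathcal Q$ of subsets of $V\setminus U$. It is \emph{balanced} if $|V|/3\le|U|\le2|V|/3$.

\begin{lemma}[Kaibel and Weltge~\cite{KW15}]\label{lem:kw}
Let $\mathcal P$ and $\mathcal Q$ be families of subsets of a $k$-element set such that $|P\cap Q|\ne1$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$. Then at most $2^k$ pairs in $\mathcal P\times\mathcal Q$ are disjoint.
\end{lemma}

The next lemma is the lower bound of Cavalar et al.~\cite{Cavalar25} in the form that we need. The passage from circuits to rectangles is that of Bova et al.~\cite{BCMS16}.

\begin{lemma}\label{lem:udisj}
Let $C\in\mon{sD}$ have variables $(x_v)_{v\in V}$. If its support contains every independent set and no set spanning exactly one edge, then $|C|=2^{\Omega(|V|)}$.
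\end{lemma}
\begin{proof}
Each term tree of $C$ determines one assignment. By monotonicity, the support consists of the assignments of the term trees with non-zero coefficient. In such a tree, descend from the root, always to a child with the most variables. The first node $g$ with $|\var(g)|\le2|V|/3$ has $|\var(g)|\ge|V|/3$. The subtree at $g$ assigns $\var(g)$, the rest of the tree assigns the other variables, and these parts can be exchanged between trees through $g$. So the support is a union of at most $|C|$ balanced rectangles. It suffices to show that each of them contains a $2^{-\Omega(|V|)}$ fraction of the independent sets.

Let $R$ be such a rectangle, for the set $U$. At least $c|V|/3$ edges leave $U$. As the degree is bounded, we can greedily select $m=\Omega(|V|)$ of them that are pairwise at distance at least $4$. Call them $u_iv_i$, with $u_i\in U$. Let $B_i$ consist of $u_i$, $v_i$ and their neighbors. The sets $B_i$ have size at most $6$, are disjoint, and have no edges between them.

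Fix an independent set $J\subseteq V\setminus\bigcup_iB_i$. The independent sets that agree with $J$ outside $\bigcup_iB_i$ are the sets $J\cup I_1\cup\dots\cup I_m$ with $I_i\in\mathcal I_i$, where $\mathcal I_i$ is the family of independent subsets of $B_i$ with no neighbor in $J$. We have $|\mathcal I_i|\le64$, and $\mathcal I_i$ contains the three \emph{special} sets $\emptyset$, $\{u_i\}$ and $\{v_i\}$.

Choose $K\subseteq\{1,\dots,m\}$ and a non-special $I_i\in\mathcal I_i$ for each $i\notin K$. For $P,Q\subseteq K$, the set
\[
J\ \cup\ \bigcup_{i\notin K}I_i\ \cup\ \{u_i:i\in P\}\ \cup\ \{v_i:i\in Q\}
\]
spans exactly $|P\cap Q|$ edges. The pairs $(P,Q)$ for which it lies in $R$ form a product $\mathcal P\times\mathcal Q$, and none has $|P\cap Q|=1$. By Lemma~\ref{lem:kw}, at most $2^{|K|}$ of them give independent sets. Summing over all choices, the number of independent sets in $R$ that agree with $J$ is at most
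\[
\sum_K2^{|K|}\prod_{i\notin K}(|\mathcal I_i|-3)=\prod_{i=1}^m(|\mathcal I_i|-1)\le\Big(\frac{63}{64}\Big)^m\prod_{i=1}^m|\mathcal I_i|.
\]
Summing over $J$ finishes the proof.
\end{proof}

For any graph $H$, take a variable $x_v$ for each vertex and a variable $z_{uv}$ for each edge, orient the edges arbitrarily, and put
\begin{equation}\label{eq:selector}
F_H(x,z)=\prod_{uv\in E(H)}\big(\overline{z_{uv}}\;\overline{x_u}+z_{uv}\,\overline{x_v}\big).
\end{equation}
Up to complementing $x$, this is the formula used in~\cite[Lemma~7]{dCM21}. It has linear size. Its sums are deterministic because of the $z$-variables, and its factors share only $x$-variables, which occur negatively. So it is in $\mon{dwD}$. There is a $z$ with $F_H(x,z)\ne0$ exactly when $x$ is an independent set of $H$.

\begin{proof}[Proof (of Proposition~\ref{prop:dec})]
The function $F_G$ has $n=5|V|/2$ variables. Given a circuit $C\in\mon{D}$ for it, make it smooth and sum out $z$. The result has size $O(n|C|)$ and its support is the family of independent sets, so Lemma~\ref{lem:udisj} applies.
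\end{proof}

\subsection{Weakly Decomposable Monotone AC}

One parity bit is enough to remove the advantage of shared variables in a monotone circuit.

\begin{proof}[Proof (of Proposition~\ref{prop:mon})]
With a new variable $y$, define on $n=|V|+1$ variables
\[
f(x,y)=\begin{cases}(1-e(x))^2&\text{if $y+\sum_vx_v$ is even,}\\0&\text{otherwise.}\end{cases}
\]

\emph{Upper bound.} Split $E$ greedily into five matchings $M_1,\dots,M_5$, and let $p_a=\frac15-\sum_{uv\in M_a}x_ux_v$. Then $(1-e(x))^2=\sum_{a,b}p_ap_b$. It suffices to compute each of these $25$ products, multiplied by the parity test, by a smooth decomposable AC of size $O(n)$ on all $n$ variables.

The graph $(V,M_a\cup M_b)$ is a disjoint union of paths and cycles. Read the variables along these, one component after the other, and read $y$ last. At any time, at most two vertices already read have an unread neighbor in this graph. Their values and the current parity form a state with at most $8$ possibilities. Let $p$ and $p'$ be the values of $p_a$ and $p_b$ when only edges with both ends read are counted. The state and the next bit determine the increments of $p$ and $p'$, and therefore determine a linear update of $(1,p,p',pp')$.

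Store this $4$-tuple in the block of a vector $w\in\mathbb R^{8\cdot4}$ indexed by the state, with zeros elsewhere. Reading a variable $t$ then has the form $w\mapsto\overline t\,A_0w+t\,A_1w$, for real matrices $A_0,A_1$ that depend only on the step. Each step takes $O(1)$ nodes and is smooth and decomposable. The desired function is a linear form in the final vector. Since $f\ge0$, the whole circuit is in $\pos{sD}$.

\emph{Lower bound.} Let $C\in\mon{wD}$ have the same support as $f$. Remove the constant $0$ with the rules $0\times g=0$ and $0+g=g$, which preserve weak decomposability. By Lemma~\ref{lem:terms}(i), each term is now a positive constant times a satisfiable product of literals. By monotonicity, every assignment satisfying that product is in the support of $C$. If a term missed a variable, the support would contain two assignments differing in one bit, which the parity test excludes.

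Lemma~\ref{lem:unshare} thus gives an equivalent circuit in $\mon{sD}$ of size $O(n|C|)$. After $y$ is summed out, its support is $\{x:e(x)\ne1\}$. Lemma~\ref{lem:udisj} yields $|C|=2^{\Omega(n)}$.
\end{proof}

\section{Lower Bounds for Positive AC}\label{sec:pos}

With negative constants, the support of a circuit is no longer the union of the supports of its terms, and the rectangle argument fails. We instead use Lemma~\ref{lem:terms}(iii) to turn a decomposable AC into an ordinary arithmetic circuit for a formal polynomial.

\subsection{Lower Bounds from the Support}

We rely on the following result. It is the second bound in~\cite[Theorem~1.3]{ZR26}, specialized to real coefficients and to Reed--Solomon codes of length $d$ over an alphabet of size $2^d$.

\begin{theorem}[Zhu and Ren]\label{thm:zr}
Let $d=2r$ be even with $D:=d/\sqrt{\log d}\ge512$. Let $q=2^d$ and let $\xi_1,\dots,\xi_d\in\mathbb F_q$ be distinct. For every choice of non-zero reals $\lambda_p$, an arithmetic circuit over $\mathbb R$ with binary gates that computes the formal polynomial
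\begin{equation}\label{eq:nw}
\sum_{p\in\mathbb F_q[T],\ \deg p<r}\lambda_p\prod_{i=1}^dX_{i,p(\xi_i)}
\end{equation}
has at least $q^{\sqrt D/100}$ gates.
\end{theorem}

We encode the monomials of~\eqref{eq:nw} as the maximum independent sets of a graph, using the conflict graph of a constraint system as in~\cite{FGLSS96}. Consider the $dr$ equations over $\mathbb F_q$
\[
E_{i,j}:\qquad s_{i,j}=s_{i,j-1}+c_j\,\xi_i^{\,j-1}\qquad(1\le i\le d,\ 1\le j\le r)
\]
in the unknowns $c_j$ and $s_{i,j}$, where $s_{i,0}$ stands for $0$. Their solutions correspond bijectively to the polynomials $p=\sum_jc_jT^{j-1}$ of degree less than $r$, and they satisfy $s_{i,r}=p(\xi_i)$.

The graph $H_d$ has one vertex for each equation and each satisfying assignment to the unknowns of that equation. Two vertices are adjacent if they give different values to some unknown. Each equation contributes $q$ or $q^2$ vertices. So the number $n$ of variables of the formula $F_{H_d}$ from~\eqref{eq:selector} satisfies $\log n=\Theta(d)$.

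\begin{lemma}\label{lem:conflict}
Independent sets of $H_d$ have at most $dr$ vertices. Those with exactly $dr$ vertices correspond bijectively to the solutions of the system.
\end{lemma}
\begin{proof}
The vertices of one equation form a clique. An independent set of size $dr$ therefore picks one satisfying assignment for each equation. Such a choice is independent exactly when the assignments agree on common unknowns, that is, when they are the restrictions of one solution.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:pos})]
Let $C$ be a decomposable AC with the same support as $F_{H_d}$. Make it smooth on all $n$ variables, at size $O(n|C|)$, and read its literals as independent indeterminates.

For a set $I$ of vertices, consider the polynomial
\[
\lambda_I(\theta)=\sum_zC(I,z)\prod_{uv:\,z_{uv}=1}\theta_{uv},
\]
with one indeterminate $\theta_{uv}$ for each edge. It is non-zero exactly when $I$ is independent. There are finitely many such sets, so we can fix real values for $\theta$ with $\lambda_I(\theta)\ne0$ for all independent $I$.

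For a vertex $v$ that belongs to an equation $E_{i,r}$ and sets $s_{i,r}=a$, let $Y_v=X_{i,a}$. For all other vertices let $Y_v=1$. With a new indeterminate $t$, substitute
\[
z_{uv}\mapsto\theta_{uv},\qquad\overline{z_{uv}}\mapsto1,\qquad x_v\mapsto tY_v,\qquad\overline{x_v}\mapsto1.
\]
By Lemma~\ref{lem:terms}(iii), we obtain a circuit of size $O(n|C|)$ for
\[
\sum_{I\text{ independent}}\lambda_I(\theta)\,t^{|I|}\prod_{v\in I}Y_v.
\]
By Lemma~\ref{lem:conflict}, this has degree $dr$ in $t$, and the coefficient of $t^{dr}$ is of the form~\eqref{eq:nw} with all $\lambda_p$ non-zero. Interpolation at $dr+1$ values of $t$ computes that coefficient with $O(d^2n|C|)$ gates. For large $d$, Theorem~\ref{thm:zr} gives
\[
|C|\ \ge\ \frac{q^{\sqrt D/100}}{O(d^2n)}\ =\ n^{\Omega(\sqrt{\log n}/(\log\log n)^{1/4})},
\]
because $n=q^{\Theta(1)}$ and $D=\Theta(\log n/\sqrt{\log\log n})$.
\end{proof}

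\subsection{Lower Bounds from the Permanent}

If the values must be reproduced and not only the support, Ryser's formula~\cite{Ryser63} gives a second reduction. Let
\[
R_k(x,z)=\prod_{i=1}^k\ \sum_{j=1}^k\ x_j\,z_{ij}\prod_{j'\ne j}\overline{z_{ij'}}.
\]
This formula is in $\mon{dwD}$ and has size $O(k^3)$.

\begin{proposition}\label{prop:per}
If $R_k$ has a decomposable AC of size $s$, then the $k\times k$ permanent has a syntactically multilinear circuit over $\mathbb R$ of size $O(k^2s)$.
\end{proposition}
\begin{proof}
The value $R_k(x,z)$ is $1$ if $z$ is the graph of a map $\sigma:\{1,\dots,k\}\to\{1,\dots,k\}$ and $x_j=1$ on the image of $\sigma$. Otherwise it is $0$. Make the circuit smooth and substitute $z_{ij}\mapsto Y_{ij}$, $\overline{z_{ij}}\mapsto1$, $x_j\mapsto1$ and $\overline{x_j}\mapsto-1$. The factors of each product still have disjoint variables. By Lemma~\ref{lem:terms}(iii), the circuit now computes
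\[
\sum_\sigma\ \prod_iY_{i\sigma(i)}\prod_{j\notin\mathrm{im}\,\sigma}(1-1),
\]
in which exactly the permutations survive.
\end{proof}

The permanent is VNP-complete~\cite{Valiant79}. So the order in Figure~\ref{fig:map} also follows from $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$, without Theorem~\ref{thm:zr}. Moreover, any stronger lower bound for the permanent, even one restricted to syntactically multilinear circuits, carries over to the gap between $\mon{dwD}$ and $\pos{D}$. We have not been able to show that this gap is exponential.

\begin{question}
Are there functions on $n$ variables with polynomial $\mon{dwD}$-size and $\pos{D}$-size $2^{n^{\Omega(1)}}$?
\end{question}

\section{Conclusion}

We have extended the succinctness map of de Colnet and Mengel from the eight monotone classes to all sixteen classes. The result is a product of two chains, one for the sharing of variables in products and one for the restrictions on sums. Every failure of a monotone or deterministic class to simulate another class is witnessed by a blow-up from linear size to $2^{\Omega(n)}$. For decomposable positive AC the proven blow-up is superpolynomial, and its true growth rate remains open.

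\appendix
\section*{Appendix}

\begin{proof}[Proof (of Lemma~\ref{lem:terms})]
(i) If a term tree had leaves $x$ and $\overline x$, their lowest common ancestor would be a $\times$-node violating weak decomposability.

(ii) By induction, each term tree of a node $g$ mentions all of $\var(g)$. At a $\times$-node both successors are kept, and at a $+$-node the successor that is kept has the same variables as $g$.

(iii) By (ii) and decomposability, each term tree contains exactly one literal leaf for each variable. So the formal polynomial is a linear combination of the monomials $m_a$. Evaluating it at an assignment $a$ shows that the coefficient of $m_a$ is $C(a)$.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:easy})]
(i) We have $|uv|=|u||v|$, and $|u+v|=|u|+|v|$ whenever $uv=0$. By induction, each node of the new circuit computes the absolute value of what it computed before. So all supports are unchanged, and so is the non-negative output.

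(ii) For each successor $c$ of a $+$-node $g$, feed $g$ with the product of $c$ and the sums $x+\overline x$ for $x\in\var(g)\setminus\var(c)$. Treat the variables of $X$ missing at the source in the same way. The new sums are deterministic and equal to $1$, the new products are decomposable, and each edge costs $O(|X|)$ nodes.
\end{proof}

\end{document}
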